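\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\df}{def}

\onecolumn

\begin{document}

\title{On the Weight Hierarchies of Optimal\\ Locally Repairable Codes with $r\nmid k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear $(n,k,r)$ \emph{locally repairable code} (LRC) is called optimal when its minimum distance is $d=n-k-\lceil k/r\rceil+2$. Hao, Xia, Chen and Fu found all the \emph{generalized Hamming weights} (GHWs) of an optimal LRC with $r\mid k$. In general their bounds leave $s(\lceil k/r\rceil-1)$ of the GHWs undecided, where $s=r\lceil k/r\rceil-k$. We prove that, for all parameters and over every finite field, all but at most $s^2$ of the GHWs of an optimal LRC are given by an explicit formula in $n,k,r$. The number $s^2$ is best possible. Next, for $n\ge 4r(r+1)$, we find exactly the parameters for which all optimal LRCs have the same weight hierarchy. Finally, suppose that $k\ge 2r^2$, $n\ge 2r^3$, and either $(r+1)\mid n$ or $d\ge r^2$. Under these assumptions we give necessary and sufficient conditions for a sequence to be the weight hierarchy of an optimal LRC. The constructions work over every finite field with more than $2^n$ elements.
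\end{abstract}

\section{Introduction}

Locally repairable codes allow a lost symbol to be rebuilt from a few others. Let $\C$ be an $[n,k,d]$ linear code over $\mathbb{F}_q$, and write $[n]=\{1,\dots,n\}$. A \emph{local check} is a word of $\C^\bot$ of weight at most $r+1$, and it \emph{covers} the coordinates in its support. The code is an $(n,k,r)$ LRC if every coordinate is covered by a local check. Gopalan \emph{et al.} \cite{Gopalan} proved that then
\begin{equation}\label{eq:singleton}
 d\le d^*:=n-k-\lceil k/r\rceil+2,
\end{equation}
and $\C$ is \emph{optimal} if $d=d^*$. For $k\le r$ an optimal code is MDS and its weight hierarchy is known, so we assume $k>r$.

The support of a subcode is the union of the supports of its words. The $i$-th GHW $d_i$ of $\C$ is the smallest support size of an $i$-dimensional subcode, and $d_1<\dots<d_k$ is the \emph{weight hierarchy} \cite{Wei}. We write $d_l^\bot$ for the GHWs of $\C^\bot$. The sequence $d_l^\bot-l$ is nondecreasing and at most $k$. Wei's duality theorem \cite{Wei} says that the numbers $d_i$ and $n+1-d_l^\bot$ partition $[n]$. So $n+1-d_i$ is the $(k-i+1)$-th smallest element of $[n]$ outside the dual hierarchy. Exactly $d_l^\bot-l$ such elements precede $d_l^\bot$, and hence
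\begin{equation}\label{eq:wei}
 d_i=n-k+i-\bigl|\{l\in[n-k]: d_l^\bot-l\le k-i\}\bigr|.
\end{equation}

Throughout the paper we put
\[
 m=\Bigl\lceil \frac kr\Bigr\rceil,\qquad s=mr-k,\qquad
 N=\Bigl\lceil \frac n{r+1}\Bigr\rceil,\qquad u=N(r+1)-n,\qquad g=N-m .
\]
Thus $m\ge2$, $0\le s\le r-1$, $0\le u\le r$, and $d^*=g(r+1)+s-u+2$. A minimal family of local checks covering $[n]$ is linearly independent and has at least $N$ members. So every LRC has $k\le n-N$. We always assume this inequality, which gives $g\ge0$. We say that $\C$ has \emph{disjoint repair groups} if $u=0$ and some $N$ local checks cover $[n]$.

Hao, Xia, Chen and Fu \cite{Hao} proved the generalized Singleton-like bound
\begin{equation}\label{eq:B}
 d_i\le B_i:=n-k-\Bigl\lceil\frac{k-i+1}{r}\Bigr\rceil+i+1,\qquad 1\le i\le k,
\end{equation}
and showed that an optimal LRC with $r\mid k$ has $d_i=B_i$ for all $i$. For $r\nmid k$ they gave a lower bound, which differs from $B_i$ for $s(m-1)$ values of $i$. The Singleton-like bound was also extended to GHWs in \cite{MTT}, and $(r,\delta)$-locality was considered in \cite{HaoChen}. Gruica, Jany and Ravagnani \cite{GJR} studied $d_2$ of optimal LRCs. Particular families are treated in \cite{Ballico,Lalitha}.

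A second line of work takes the overlaps of the local checks into account. Prakash, Lalitha and Kumar \cite{PLK} and Wang and Zhang \cite{WZ} used them to bound $d_l^\bot$ from above. By (\ref{eq:wei}) this sharpens (\ref{eq:B}), but it gives no lower bound on $d_i$. Song \emph{et al.} \cite{Song} decided the existence of optimal LRCs for most parameters, and Khabbazian \cite{Khab} showed that existence is equivalent to a Tur\'an-type problem for multigraphs. For $u<s$, these upper bounds and the lower bound of \cite{Hao} still leave at least $(s-u)(m-1)$ weights undecided, a number that grows linearly with $k$.

In this paper we obtain the following results on optimal LRCs.
\begin{itemize}
\item For all parameters and all fields, we determine all but at most $s^2$ of the $k$ weights explicitly (Theorem~\ref{thm:bounds}). The case $s=0$ is the theorem of \cite{Hao}. The number $s^2$ cannot be lowered (Remark~\ref{rem:sharp}).
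\item For $n\ge4r(r+1)$ and $q>2^n$, we characterize the values taken by each $d_i$ (Theorem~\ref{thm:tight}). The answer is in closed form, except when $m\ge2s+2$, $u>0$ and $d^*<r^2$, where it is an exact criterion in terms of multigraphs.
\item For $n\ge4r(r+1)$, if optimal LRCs exist, then they all have the same hierarchy exactly in the following two cases (Corollary~\ref{cor:unique}):
\[
 m\ge2s+2,\quad u=0,\quad (s-1)(g+2)<r;\qquad\text{or}\qquad m=2s+1,\quad u>s .
\]
\item For $N\ge2rs$ and $q>2^n$, we classify the possible hierarchies, provided that $m\ge2s+2$ and either $u=0$ or $d^*\ge r^2$ (Theorem~\ref{thm:class}). For codes with disjoint repair groups, no condition on $m$ or $d^*$ is needed. Note that $k\ge2r^2$ implies $m\ge2s+2$, and $n\ge2r^3$ implies $N\ge2rs$.
\end{itemize}
We borrow the description of overlaps by graphs from \cite{WZ,Khab}, and the use of generic parity checks from \cite{Gopalan,PLK,Khab}. The main additional difficulty is that $d_l^\bot$ need not be attained by a span of local checks. We show that other subcodes can do better only in a restricted way (Lemmas~\ref{lem:cancel} and~\ref{lem:structure}), and we construct codes in which they do.

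Section~\ref{sec:bounds} proves the bounds. Section~\ref{sec:tight} shows when they are attained. Section~\ref{sec:class} contains the classification, and Section~\ref{sec:concl} lists the cases that remain open.

\section{Bounds on the GHWs of Optimal LRCs}\label{sec:bounds}

In this section we encode the weight hierarchy by a sequence of defects and then bound that sequence. The field is arbitrary.

\subsection{Defects and Overlaps}

The \emph{defect} of a subcode $\D\subseteq\C^\bot$ is $\df(\D)=(r+1)\dim\D-|\supp(\D)|$. For $0\le j\le m$, let
\[
 t_j=\max\{\df(\D):\D\subseteq\C^\bot,\ \dim\D=j\}=j(r+1)-d_j^\bot ,
\]
where $d_0^\bot=0$. We call $(t_1,\dots,t_m)$ the \emph{defect sequence} of $\C$. The first lemma recasts the results of \cite{Hao} in these terms.

\begin{Lemma}\label{lem:dict}
An $(n,k,r)$ LRC satisfies $0=t_0\le t_1\le\dots\le t_m$. It is optimal if and only if $d_m^\bot=k+m$, that is, $t_m=s$. Suppose that it is optimal, let $1\le i\le k$, and write
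\begin{equation}\label{eq:ja}
 k-i=jr-a,\qquad 1\le a\le r .
\end{equation}
Then $1\le j\le m$, and $d_i=B_i-1$ if $a\le t_j$, while $d_i=B_i$ if $a>t_j$.
\end{Lemma}

\begin{proof}
Let $l<m$, suppose inductively that $t_l\ge0$, and let $\D$ attain $t_l$. Its support has at most $(N-1)(r+1)<n$ elements. Adding a local check that covers a new coordinate gives $t_{l+1}\ge t_l$. In particular $d_l^\bot-l\le lr<k$ for $l<m$. So (\ref{eq:wei}) with $i=1$ shows that $d=d^*$ if and only if $d_m^\bot-m=k$.

For an optimal code, $d_l^\bot-l=lr-t_l$ lies in $((l-1)r,lr]$ for $l\le m$, and $d_l^\bot-l=k$ for $l\ge m$. The set in (\ref{eq:wei}) therefore contains all $l<j$ and no $l>j$, and it contains $j$ exactly when $a\le t_j$. Since $j=\lceil(k-i+1)/r\rceil$, the formula follows.
\end{proof}

Every pair $(j,a)$ with $1\le j<m$ and $1\le a\le r$ occurs in (\ref{eq:ja}). Hence the weight hierarchy and the defect sequence of an optimal LRC determine each other. The upper and lower bounds on $d_i$ in \cite{Hao} say precisely that $0\le t_j\le s$.

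A \emph{hypergraph} $\Gamma$ consists of a finite vertex set $V$ and a multiset of nonempty subsets of $V$, called edges. An edge of size one is a \emph{loop}. The degree of a vertex is the number of edges containing it, and a vertex of degree zero is isolated. For $I\subseteq V$ and $j\ge0$, put
\[
 f_\Gamma(I)=(\text{number of loops in }I)+\sum_{e}\max\{|e\cap I|-1,0\},
 \qquad \mu_j(\Gamma)=\max_{|I|\le j}f_\Gamma(I),
\]
where the sum runs over the edges. The function $f_\Gamma$ is monotone. We call $f_\Gamma(V)$ the \emph{weight} of $\Gamma$ and $(\mu_j(\Gamma))_{j\ge1}$ its \emph{profile}. A \emph{multigraph} is a hypergraph whose edges have size at most two. For a multigraph, $f_\Gamma(I)$ is the number of edges contained in $I$.

Let $R_v$, $v\in V$, be sets of size at most $r+1$, and write $R_I=\bigcup_{v\in I}R_v$. An element lying in only one of the sets is \emph{private}. The \emph{overlap hypergraph} $\Gamma$ of the family has $r+1-|R_v|$ loops at $v$, and an edge $\{v:x\in R_v\}$ for each element $x$ lying in at least two of the sets. Counting incidences gives
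\begin{equation}\label{eq:f}
 |R_I|=|I|(r+1)-f_\Gamma(I).
\end{equation}
Conversely, every hypergraph with degrees at most $r$ is an overlap hypergraph. Take one element for each edge $e$ that is not a loop, put it in $R_v$ for $v\in e$, and give each $R_v$ a further $r+1-\deg v\ge1$ private elements. We say that these sets \emph{realize} $\Gamma$.

\begin{Lemma}\label{lem:hyper}
Let $\Gamma$ have weight $E$. There is a multigraph $G$ with the same vertices, the same loops and $E$ edges in all, such that $f_G\le f_\Gamma$. Moreover, $\Gamma$ has at most $2E$ non-isolated vertices, and $\mu_j(\Gamma)\ge\min\{E,\lfloor j/2\rfloor\}$.
\end{Lemma}

\begin{proof}
Replace each edge $e$ that is not a loop by a tree with vertex set $e$. At most $\max\{|e\cap I|-1,0\}$ edges of this tree lie in $I$, which gives the first claim. The non-isolated vertices do not change, and any $x$ edges of $G$ involve at most $2x$ vertices. This gives the other two claims.
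\end{proof}

\begin{Lemma}\label{lem:contract}
Let $\C$ be an $(n,k,r)$ LRC, let $0\le j\le m$, and let $\D$ attain $t_j$, with support $F$. Let $h_v$, $v\in V$, be local checks that are linearly independent modulo $\D$ and cover $[n]\setminus F$. Then the overlap hypergraph $\Gamma'$ of the sets $\supp(h_v)\setminus F$ has weight
\begin{equation}\label{eq:weight}
 (|V|+j-N)(r+1)+u-t_j ,
\end{equation}
and $\mu_{l-j}(\Gamma')\le t_l-t_j$ for $j\le l\le m$.
\end{Lemma}

\begin{proof}
By (\ref{eq:f}) the weight is $|V|(r+1)-(n-|F|)$, which equals (\ref{eq:weight}). It is nonnegative and $u-t_j\le r$, so $|V|\ge N-j\ge l-j$. Hence $\mu_{l-j}(\Gamma')$ is attained by a set $I$ of size exactly $l-j$. The subcode $\D+\langle h_v:v\in I\rangle$ has dimension $l$ and defect $t_j+f_{\Gamma'}(I)$.
\end{proof}

\begin{Lemma}\label{lem:general}
Let $\C$ be an optimal $(n,k,r)$ LRC, and let $1\le j\le m$.
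\begin{enumerate}
\item[(a)] $t_j\ge\min\{u,\lfloor j/2\rfloor\}$.
\item[(b)] Either $t_j\le s-\lfloor(m-j)/2\rfloor$, or $t_j\le u\le s$.
\item[(c)] If $m\ge2s+2$, then $u\le s$ and some $N$ local checks cover $[n]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $0\le j\le m$, let $\D$ attain $t_j$, and take a minimal family of local checks covering $[n]\setminus\supp(\D)$. Each of them covers a coordinate outside $\supp(\D)$ that the others miss, so they are independent modulo $\D$. Let $E_j$ be the weight (\ref{eq:weight}). Then $E_j\ge0$ and $t_j+E_j\equiv u\pmod{r+1}$. Lemmas~\ref{lem:hyper} and~\ref{lem:contract} give
\begin{equation}\label{eq:growth}
 t_l\ge t_j+\min\{E_j,\lfloor(l-j)/2\rfloor\},\qquad j\le l\le m .
\end{equation}
Since $E_0\ge u$, the case $j=0$ gives (a). Now take $l=m$. If the first alternative in (b) fails, then $0\le t_j+E_j\le s$, so $t_j+E_j=u$. This proves (b). If $m\ge2s+2$, then (\ref{eq:growth}) with $j=0$ and $l=m$ gives $E_0\le s$. Hence $E_0=u$, and (\ref{eq:weight}) shows that the cover has $N$ members.
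\end{proof}

\begin{Remark}
Parts (a) and (c) are essentially known. For $N>2u$, part (a) is the bound of \cite[Theorem 12 and Proposition 13]{WZ}. The inequality $u\le s$ in (c), and the counting argument behind it, are from \cite[Theorems 10 and 11]{Song}. For $u=0$, results of the same kind as (c) appear in \cite{GXY,CMST}.
\end{Remark}

\subsection{Subcodes of Largest Defect}

In this subsection $\C$ is an optimal LRC that either satisfies $m\ge2s+2$ or has disjoint repair groups. In both cases $u\le s$, and some $N$ local checks cover $[n]$. Choose such checks $h_1,\dots,h_N$ with the smallest total Hamming weight. Let $R_v=\supp(h_v)$, let $\Gamma$ be the overlap hypergraph of these sets, and let $\B=\langle h_1,\dots,h_N\rangle$. The weight of $\Gamma$ is $u$. Fewer than $N$ local checks cannot cover $[n]$, so each $R_v$ has a private coordinate and $\dim\B=N$. In particular $t_j\ge\mu_j(\Gamma)$ for $j\le m$.

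The next lemma shows that cancellations among the $h_v$ do not give a larger defect. A similar statement, for checks whose supports pairwise share at most one coordinate, is \cite[Lemma 6.2]{PLK}.

\begin{Lemma}\label{lem:cancel}
Every subcode $\D\subseteq\B$ of dimension $j\ge1$ has $\df(\D)\le\mu_j(\Gamma)$.
\end{Lemma}

\begin{proof}
Let $A\subseteq[N]$ be the smallest set with $\D\subseteq\langle h_v:v\in A\rangle$. Suppose first that $\D=\langle c\rangle$, and take $v\in A$. Replacing $h_v$ by $c$ gives another basis of $\B$, and every basis of $\B$ covers $[n]$. By the choice of the checks, the weight of $c$ is at least $|R_v|$. Thus $\df(\D)\le f_\Gamma(\{v\})\le\mu_1(\Gamma)$.

Now let $j\ge2$, and put $Z=R_A\setminus\supp(\D)$. By (\ref{eq:f}),
\[
 \df(\D)=f_\Gamma(A)+|Z|-(|A|-j)(r+1).
\]
If a coordinate lies in $R_v$ for exactly one $v\in A$, then any word of $\D$ that involves $h_v$ is nonzero there. So every coordinate of $Z$ lies in at least two of these sets, and $|Z|\le f_\Gamma(A)\le u\le r$. If $|A|\ge j+2$, it follows that $\df(\D)<0$. If $|A|=j$, then $Z=\emptyset$ and $\df(\D)=f_\Gamma(A)\le\mu_j(\Gamma)$.

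Finally let $|A|=j+1$. Then $\D=\{\sum_{v\in A}\beta_vh_v:\sum_{v\in A}\alpha_v\beta_v=0\}$ for some nonzero vector $\alpha$. By the minimality of $A$, this vector has at least two nonzero entries, say $\alpha_w$ and $\alpha_{w'}$. For $x\in Z$, the nonzero vector $(h_v(x))_{v\in A}$ annihilates the same hyperplane as $\alpha$, so it is a multiple of $\alpha$. Hence $Z\subseteq R_w\cap R_{w'}$, and
\[
 \df(\D)<|Z|\le f_\Gamma(\{w,w'\})\le\mu_j(\Gamma).\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:structure}
Let $1\le j\le m$.
\begin{enumerate}
\item[(a)] $\min\{t_j,u\}=\mu_j(\Gamma)$.
\item[(b)] If $t_j>u$, there is a multigraph $G$ with $N-j+1$ vertices and $r+1+u-t_j$ edges, of which at least $r+1-t_j$ are loops, such that $\mu_{l-j}(G)\le t_l-t_j$ for $j\le l\le m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\mu_j(\Gamma)\le u$, there is nothing to prove if $t_j=\mu_j(\Gamma)$. Suppose that $t_j>\mu_j(\Gamma)$. We show that $G$ exists and that $\mu_j(\Gamma)=u$.

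Let $\D$ attain $t_j$, with support $F$. By Lemma~\ref{lem:cancel}, $\D\not\subseteq\B$. Choose $V\subseteq[N]$ so that the $h_v$, $v\in V$, form a basis of $(\D+\B)/\D$. Then $|V|\ge N-j+1$. These checks cover $[n]\setminus F$, because together with $\D$ they span a code containing $\B$. So Lemma~\ref{lem:contract} applies to the sets $R_v\setminus F$, $v\in V$.

Discard sets from this family until $N-j+1$ remain. By (\ref{eq:f}), each step lowers the weight of the overlap hypergraph by at most $r+1$ and does not raise its profile. By (\ref{eq:weight}), the final weight is at least $r+1+u-t_j$. The edges other than loops contribute at most $\sum_{v=1}^N|R_v|-n\le u$ to this weight. Pass to the multigraph of Lemma~\ref{lem:hyper}, and delete edges until $r+1+u-t_j$ remain. At most $u$ of them are not loops, so this is the required $G$.

If $u=0$, then $\mu_j(\Gamma)=u$ trivially. Otherwise $m\ge2s+2$. The loops of $G$ give
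\[
 \min\{m-j,\ r+1-t_j\}\le\mu_{m-j}(G)\le s-t_j .
\]
As $s<r+1$, we get $m-j\le s-t_j$. Therefore $j\ge s+2+t_j\ge2t_j+2$, and so $\mu_j(\Gamma)<t_j<\lfloor j/2\rfloor$. Lemma~\ref{lem:hyper} now forces $\mu_j(\Gamma)=u$.
\end{proof}

\subsection{All but $s^2$ of the GHWs}

Put $\lambda=\lceil(r+1-s)/(g+1)\rceil\ge1$. For $1\le j<m$, define $L_j=\min\{u,\lfloor j/2\rfloor\}$ and
\[
 U_j=\begin{cases}
 s-\lfloor(m-j)/2\rfloor, & u>s,\\
 \max\{u,\ s-\lfloor(m-j)/2\rfloor\}, & u\le s,\ m\le2s+1,\\
 \max\{u,\ s-(m-j)\lambda\}, & u\le s,\ m\ge2s+2 .
 \end{cases}
\]
Also put $L_m=U_m=s$.

\begin{Theorem}\label{thm:bounds}
Every optimal $(n,k,r)$ LRC, over any finite field, satisfies $L_j\le t_j\le U_j$ for $1\le j\le m$. Consequently, if $k-i=jr-a$ with $1\le i\le k$ and $1\le a\le r$, then
\[
 d_i=\begin{cases} B_i-1, & a\le L_j,\\ B_i, & a>U_j.\end{cases}
\]
These two cases cover all but at most $s^2$ of the indices $i$.
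\end{Theorem}

\begin{proof}
By Lemmas~\ref{lem:dict} and~\ref{lem:general}, only the third form of $U_j$ needs proof. Let $m\ge2s+2$, $j<m$ and $t_j>u$. The multigraph $G$ of Lemma~\ref{lem:structure} has $(m-j)+(g+1)$ vertices. Choose $m-j$ vertices with the most loops. They carry at most $s-t_j$ loops, so the other $g+1$ vertices carry at least $r+1-s$. One of the latter carries at least $\lambda$ loops, and hence so does each chosen vertex. Thus $(m-j)\lambda\le s-t_j$, as required.

The formula for $d_i$ follows from Lemma~\ref{lem:dict}. It omits $\sum_{j<m}(U_j-L_j)$ indices. To bound this sum, we use the identity
\begin{equation}\label{eq:square}
 \sum_{j\ge1}\max\{x-\lfloor j/2\rfloor,0\}=x^2\qquad(x=0,1,2,\dots).
\end{equation}
If $u\le s$, then $u-L_j=\max\{u-\lfloor j/2\rfloor,0\}$ and $U_j-u\le\max\{s-u-\lfloor(m-j)/2\rfloor,0\}$. The sum is then at most $u^2+(s-u)^2\le s^2$. If $u>s$, then $m\le2s+1$ by Lemma~\ref{lem:general}(c). So $U_j-L_j\le s-\lfloor j/2\rfloor$, and the sum is again at most $s^2$.
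\end{proof}

\begin{Remark}
If $r\mid k$, then $s=0$, and Lemma~\ref{lem:general}(c) gives $u=0$. So $U_j=0$ for all $j$, and Theorem~\ref{thm:bounds} gives $d_i=B_i$ for all $i$, as in \cite{Hao}.
\end{Remark}

\section{Tightness of the Bounds}\label{sec:tight}

In this section we build optimal LRCs from families of supports, and use them to find the extreme values of each $t_j$.

\subsection{Codes with Prescribed Supports}

The following lemma applies the standard generic-matrix argument, as in \cite{PLK,Khab}. We give the proof because we need all the dual GHWs, for supports of arbitrary size.

\begin{Lemma}\label{lem:generic}
Let $\mathcal S$ be a list of subsets of $[n]$. Suppose that the members of size at most $r+1$ cover $[n]$, and that for every $l\ge m$, any $l$ members cover at least $k+l$ coordinates. Then for every prime power $q>2^n$ there is an optimal $(n,k,r)$ LRC over $\mathbb F_q$ with the following two properties. Every member of $\mathcal S$ is the support of a dual codeword. For $1\le j<m$, the weight $d_j^\bot$ is the smallest size of a union of $j$ members.
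\end{Lemma}

\begin{proof}
Call a member small if its size is at most $r+1$. There are at least $N\ge m$ small members. The second hypothesis, applied to the whole list, shows that there are at most $n-k$ members. Append copies of $[n]$ to obtain $S_1,\dots,S_{n-k}$. This preserves the hypotheses and the smallest unions of $j<m$ members.

Let $e_l$ be the smallest size of a union of $l$ members. For $j<m$ we have $e_j\le j(r+1)$. Adding $m-j$ small members to any $j$ members shows that $e_j\ge k+m-(m-j)(r+1)=j(r+1)-s$. Thus $(j-1)r<e_j-j\le jr<k$ for $1\le j<m$, while $e_l-l\ge k$ for $l\ge m$. Put $e'_j=e_j$ for $j<m$ and $e'_m=k+m$. Then
\begin{equation}\label{eq:mono}
 e_l-l\ge e'_j-j>0\qquad(1\le j\le m,\ l\ge j).
\end{equation}

Let $H$ be the $(n-k)\times n$ matrix whose $i$-th row has indeterminates on $S_i$ and zeros elsewhere, all the indeterminates being distinct. A minor of $H$ is a nonzero polynomial exactly when its rows can be matched to its columns through nonzero entries. By the deficiency form of Hall's theorem, the columns outside a set $F$ therefore have rank $n-k-\eta(F)$, where
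\[
 \eta(F)=\max_{I\subseteq[n-k]}\bigl(|I|-|S_I\setminus F|\bigr),\qquad S_I=\bigcup_{i\in I}S_i .
\]
For each nonempty set of columns choose a nonzero minor of the largest size. The product of these minors and of all the indeterminates has degree at most $2^{n-1}+1<q$ in each indeterminate, so it is nonzero at some point over $\mathbb F_q$. Substituting this point preserves the supports of the rows and the ranks of all sets of columns.

By (\ref{eq:mono}), $\eta(\emptyset)=0$. So $H$ is now a parity-check matrix of an $(n,k,r)$ LRC, and the dual codewords supported in $F$ form a space of dimension $\eta(F)$. Suppose that $\eta(F)\ge j$, where $1\le j\le m$. Then some $I$ of size $l\ge j$ has $|S_I\setminus F|\le l-j$, whence $|F|\ge e_l-l+j\ge e'_j$. Thus $d_j^\bot\ge e'_j$. For $j<m$, the span of $j$ suitable rows gives equality. For $j=m$, equality holds because $d_m^\bot\le k+m$. The code is optimal by Lemma~\ref{lem:dict}.
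\end{proof}

\begin{Lemma}\label{lem:graphcode}
Let $\Gamma$ be a hypergraph with $b$ vertices, weight $b(r+1)-n$, degrees at most $r$, and $\mu_m(\Gamma)\le s$. For every prime power $q>2^n$ there is an optimal $(n,k,r)$ LRC over $\mathbb F_q$ with $t_j=\mu_j(\Gamma)$ for $1\le j<m$.
\end{Lemma}

\begin{proof}
By (\ref{eq:f}), sets realizing $\Gamma$ have a union of size $n$, and any $m$ of them cover at least $m(r+1)-s=k+m$ elements. Each further set adds a private element. Apply Lemma~\ref{lem:generic}.
\end{proof}

\subsection{The Values of Each GHW}

By Lemma~\ref{lem:dict}, the smallest and largest values of $t_j$ determine which values each $d_i$ can take. We shall use the implication
\begin{equation}\label{eq:g}
 d^*\ge r^2\ \Longrightarrow\ g\ge r-1 ,
\end{equation}
which holds because $g(r+1)\ge d^*-(r+1)>(r-2)(r+1)$.

\begin{Theorem}\label{thm:tight}
Let $q>2^n$ be a prime power and let $1\le j<m$. Consider all optimal $(n,k,r)$ LRCs over $\mathbb F_q$.
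\begin{enumerate}
\item[(a)] Suppose that $m\le2s+1$ and $n\ge4r(r+1)$. Then $t_j$ attains both $L_j$ and $U_j$.
\item[(b)] Suppose that $m\ge2s+2$ and $u\le s$. Then $t_j$ attains both $L_j$ and $u$. It attains an integer $t$ with $u<t\le s$ if and only if there is a multigraph $G$ with $N-j+1$ vertices and $r+1+u-t$ edges, of which at least $r+1-t$ are loops, such that $\mu_{m-j}(G)\le s-t$.
\item[(c)] In case (b), if $u=0$ or $d^*\ge r^2$, then $t_j$ attains $U_j$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In both (a) and (b) we have $N\ge2u$ and $\min\{u,\lfloor m/2\rfloor\}\le s$. So Lemma~\ref{lem:graphcode} applies to a matching with $u$ edges on $N$ vertices, and gives $t_j=L_j$. If $u\le s$, it also applies to $N$ vertices with $u$ loops at one of them, and gives $t_j=u$.

(a) It remains to reach $t=s-\lfloor(m-j)/2\rfloor$. Since $m\le2s+1$, we have $t\ge\lfloor j/2\rfloor$. Let $E$ be the least integer with $E\ge t$ and $E\equiv u\pmod{r+1}$, and put $b=(n+E)/(r+1)$. Then $b\ge4r\ge j+2(E-t)$. Take $b$ vertices, and a subset $J$ of $j$ of them. Inside $J$ place a matching with $\lfloor j/2\rfloor$ edges. Add $t-\lfloor j/2\rfloor$ loops at one vertex of $J$, choosing the unmatched vertex if $j$ is odd. Outside $J$ place a matching with $E-t$ edges. The resulting multigraph $\Gamma$ has weight $E$ and degrees at most $\max\{t,1\}\le r$.

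If $\Gamma$ has no loops, then $\mu_m(\Gamma)\le\lfloor m/2\rfloor\le s$. Otherwise no vertex of $J$ is isolated. A set of $m$ vertices that omits $x$ vertices of $J$ then contains at most
\[
 \Bigl(t-\frac x2\Bigr)+\frac{m-j+x}{2}=t+\frac{m-j}2<s+1
\]
edges, so again $\mu_m(\Gamma)\le s$. Lemma~\ref{lem:graphcode} gives a code with $t_j\ge t$. Thus some code has $t_j\ge U_j$, and equality holds by Theorem~\ref{thm:bounds}.

(b) The condition is necessary by Lemma~\ref{lem:structure}. Conversely, let $G$ be given on a vertex set $W\subseteq[N]$, and put $J=[N]\setminus W$, so that $|J|=j-1$. Set aside $r+1-t$ loops of $G$, of which $w_v$ are at $v$. Regard the other $u$ edges as a multigraph on $[N]$, and realize it by sets $R_1,\dots,R_N$ with union $[n]$. Each $R_v$, $v\in W$, has at least $r+1-u>w_v$ private coordinates. Let $F$ consist of $R_J$ and of $w_v$ private coordinates of $R_v$ for each $v\in W$. Then
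\begin{equation}\label{eq:oneF}
 |F\cup R_I|=(j+|I|)(r+1)-t-f_G(I)\qquad(I\subseteq W).
\end{equation}
For $|I|=m-j$ this is at least $k+m$, and each further vertex of $W$ adds a new coordinate.

Consider $l\ge m$ members of the list $R_1,\dots,R_N,F$. If $F$ is among them, then so are at least $l-j$ sets $R_v$ with $v\in W$, and they cover at least $k+l$ coordinates. If $F$ is not among them, they cover at least $l(r+1)-u\ge k+l$ coordinates. So Lemma~\ref{lem:generic} applies. The set $F$ is itself a union of $j$ members, and any $j$ members other than $F$ cover at least $j(r+1)-u>|F|$ coordinates. Hence $d_j^\bot=|F|$ and $t_j=t$.

(c) We may assume that $t=s-(m-j)\lambda>u$. Then $\lceil(r+1+u-s)/(g+1)\rceil=\lambda$. Indeed, this is clear for $u=0$, and for $d^*\ge r^2$ both sides equal $1$ by (\ref{eq:g}). Put $\lambda$ loops at each of $m-j$ vertices, and spread $r+1+u-s$ loops as evenly as possible over $g+1$ further vertices. This multigraph satisfies the condition in (b).
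\end{proof}

\begin{Remark}\label{rem:sharp}
Let $u=s$ and $m\ge2s+2$. By Theorem~\ref{thm:tight}(b) and (\ref{eq:square}), exactly $\sum_{j<m}(s-L_j)=s^2$ of the weights $d_i$ take two values among the optimal codes. So the number $s^2$ in Theorem~\ref{thm:bounds} is best possible for every $r$ and every $s<r$.
\end{Remark}

\begin{Corollary}\label{cor:unique}
Suppose that optimal $(n,k,r)$ LRCs exist, and that $n\ge4r(r+1)$ or $m\ge2s+2$. All these codes, over all finite fields, have the same weight hierarchy if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $m\ge2s+2$, $u=0$ and $(s-1)(g+2)<r$;
\item[(ii)] $m=2s+1$ and $u>s$.
\end{enumerate}
In case (i), $d_i=B_i$ for all $i$. In case (ii), $t_j=\lfloor j/2\rfloor$ for all $j\le m$.
\end{Corollary}

\begin{proof}
We use Theorems~\ref{thm:bounds} and~\ref{thm:tight}. If $1\le u\le s$, then $t_1=0$ and $t_1=u$ both occur. In the remaining cases $L_j$ and $U_j$ are attained, so the hierarchy is unique exactly when $L_j=U_j$ for all $j<m$.

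Let $u=0$ and $m\ge2s+2$. Then the condition is $s\le\lambda$. This means $(s-1)(g+1)<r+1-s$, which is the inequality in (i). Let $u=0$ and $m\le2s+1$. Then $L_{m-1}=0<s=U_{m-1}$. Finally let $u>s$, so that $m\le2s+1$ and $L_j=\lfloor j/2\rfloor$ for $j<m$. The equality $L_{m-1}=U_{m-1}=s$ forces $m=2s+1$. For this value of $m$, we have $U_j=\lfloor j/2\rfloor$ for all $j$.
\end{proof}

\section{The Weight Hierarchies of Optimal LRCs}\label{sec:class}

In this section we decide which values of the different weights can occur together. For integers $y\ge0$, $b\ge1$ and $0\le x\le b$, put
\[
 \phi(x;y,b)=x\lfloor y/b\rfloor+\min\{x,\ y\bmod b\}.
\]
If $y$ objects are spread as evenly as possible over $b$ boxes, the $x$ fullest boxes hold exactly $\phi(x;y,b)$ objects. For any other distribution they hold at least that many. Indeed, either each of them holds more than $\lfloor y/b\rfloor$ objects, or each of the other boxes holds at most $\lfloor y/b\rfloor$.

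\begin{Theorem}\label{thm:class}
Let $N\ge2rs$ and $u\le s$, and let $q>2^n$ be a prime power. Consider either of the following classes of codes over $\mathbb F_q$:
\begin{enumerate}
\item[(A)] all optimal $(n,k,r)$ LRCs, where $m\ge2s+2$ and either $u=0$ or $d^*\ge r^2$;
\item[(B)] the optimal $(n,k,r)$ LRCs with disjoint repair groups, where $u=0$.
\end{enumerate}
A sequence of integers $0\le t_1\le\dots\le t_m=s$ is the defect sequence of a code in the class if and only if the following two conditions hold.
\begin{enumerate}
\item[(H)] There is a hypergraph $\Gamma$ of weight $u$ with $\min\{t_j,u\}=\mu_j(\Gamma)$ for $1\le j\le m$.
\item[(T)] If $1\le j<l\le m$ and $t_j>u$, then $t_l-t_j\ge\phi(l-j;\ r+1+u-t_j,\ N-j+1)$.
\end{enumerate}
For $u=0$, condition (H) always holds. For $d^*\ge r^2$, condition (T) says only that $t_j<t_{j+1}$ whenever $j<m$ and $t_j>u$.
\end{Theorem}

\begin{proof}
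For $j<m$ with $t_j>u$, put $y_j=r+1+u-t_j$, so that $1\le y_j\le r$. Condition (T) with $l=j+1$ always implies $t_j<t_{j+1}$. If $d^*\ge r^2$, then $N-j+1\ge g+2>y_j$ by (\ref{eq:g}), so the right side in (T) is $\min\{l-j,y_j\}$. In that case the strict inequalities also imply (T). This proves the last assertion.

\emph{Necessity.} Condition (H) is Lemma~\ref{lem:structure}(a). Let $j<m$ and $t_j>u$, and take $G$ from Lemma~\ref{lem:structure}(b). If $u=0$, then $G$ consists of $y_j$ loops on $N-j+1$ vertices, and (T) follows from the property of $\phi$ above. If $d^*\ge r^2$, it is enough to note that $G$ has a loop, so that $t_{j+1}-t_j\ge\mu_1(G)\ge1$.

\emph{Sufficiency.} Let $K$ be the set of non-isolated vertices of $\Gamma$. Since $|K|\le2u\le m\le N$, we may take $[N]$ as the vertex set. Realize $\Gamma$ by sets $R_1,\dots,R_N$ with union $[n]$. For $v\notin K$, the set $R_v$ has size $r+1$ and is disjoint from the others. All the $R_v$ will be supports of dual codewords, so for $u=0$ the code will have disjoint repair groups.

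Let $P=\{j<m:t_j>u\}$ and $p=|P|$. If $p=0$, Lemma~\ref{lem:graphcode} gives the code. Suppose that $p\ge1$. Then $P=\{m-p,\dots,m-1\}$ and $u<t_{m-p}<\dots<t_m=s$, so
\begin{equation}\label{eq:p}
 p\le s-u-1 .
\end{equation}
Put $j_0=m-p-1$ and $t_0=0$. We have $j_0\ge2u$. This is clear if $u=0$, and otherwise it follows from (\ref{eq:p}) and $m\ge2s+2$. By (H) and Lemma~\ref{lem:hyper}, $t_{j_0}=u$.

Define $c_l=l(r+1)-t_l$ for $0\le l\le m$, and $c_l=k+l$ for $l\ge m$. This sequence is increasing, and $c_{l+1}-c_l\le r$ for $l\ge j_0$. By (H) and $u\le s$, any $l$ of the sets $R_v$ cover at least $c_l$ coordinates. For each $l\le j_0$, some $l$ of them cover exactly $c_l$. We shall append sets $F_j$, $j\in P$, to the list so that
\begin{itemize}
\item $|F_j|=c_j$, and $F_j$ contains $j$ members of the list, counting itself;
\item for every $l$, any $l$ members of the list cover at least $c_l$ coordinates.
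\end{itemize}
Lemma~\ref{lem:generic} then gives an optimal code with $d_j^\bot=c_j$ for all $j<m$, as required. We distinguish two cases.

\emph{Case 1: $g\ge pr$.} Here the new sets form a chain. Choose $J\supseteq K$ with $|J|=j_0$, and put $F_{j_0}=R_J$. This set has size $c_{j_0}$, and it is not appended to the list. For $j\in P$, obtain $F_j$ from $F_{j-1}$ by adding $c_j-c_{j-1}\le r$ coordinates. At most $pr\le N-j_0$ coordinates are added altogether, so we can take them from distinct sets $R_v$ with $v\notin J$. The set $F_j$ contains the $j_0$ sets $R_v$ with $v\in J$, and the sets $F_{j_0+1},\dots,F_j$. This gives the first property.

Consider a sublist whose largest new member is $F_j$, and which has $x$ sets $R_v$ with $v\notin J$. It has at most $j+x$ members, and it covers at least $c_j+xr\ge c_{j+x}$ coordinates. This gives the second property.

\emph{Case 2: $g<pr$.} Here the new sets are placed far apart. By $N\ge2rs$, (\ref{eq:p}) and $p\le r-2$,
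\[
 m=N-g>2rs-pr\ge2u+pr\ge2u+\frac{p(p+3)}2=2u+\sum_{j\in P}(m-j+1).
\]
So $[N]\setminus K$ contains pairwise disjoint sets $Q$ and $Q_j$, $j\in P$, with $|Q|=g$ and $|Q_j|=m-j+1$. Put $W_j=Q\cup Q_j$ and $J_j=[N]\setminus W_j$. Then $|W_j|=N-j+1$, $|J_j|=j-1$ and $K\subseteq J_j$. Moreover $|J_j\cup J_{j'}|=m$ for $j\ne j'$. Let $F_j$ consist of $R_{J_j}$ and of $y_j$ further coordinates, spread as evenly as possible over the sets $R_v$, $v\in W_j$. Then $|F_j|=(j-1)(r+1)-u+y_j=c_j$, and the first property holds.

Consider a sublist whose only new member is $F_j$, and which has $x$ sets $R_v$ with $v\in W_j$. It has at most $j+x$ members. If $x\le m-j$, then by (T) it covers at least
\[
 c_j+x(r+1)-\phi(x;y_j,N-j+1)\ge c_{j+x}
\]
coordinates. Each further set $R_v$ with $v\in W_j$ adds at least $r+1-y_j\ge1$ coordinates. So the bound $c_{j+x}$ also holds for $x>m-j$.

Finally consider a sublist with at least two new members. Let $I$ be the set of all $v$ such that $R_v$ lies in its union. Then $|I|\ge m$, because $I$ contains some $J_j\cup J_{j'}$. The sublist has at most $|I|+p$ members. By (\ref{eq:p}), it covers at least
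\[
 |I|(r+1)-u\ge|I|+k+s-u\ge k+|I|+p=c_{|I|+p}
\]
coordinates. This proves the second property.
\end{proof}

\begin{Remark}
The proof of necessity uses neither $q>2^n$ nor $N\ge2rs$. In particular, no further hierarchies occur over smaller fields.
\end{Remark}

Let $H_u$ be the number of distinct profiles of hypergraphs of weight $u$. By Lemma~\ref{lem:hyper}, such a profile equals $u$ from position $2u$ onwards, so $H_u$ is finite. We have $H_0=1$, $H_1=2$ and $H_2=6$. The six profiles of weight two begin with $(2)$, $(1,2)$, $(0,2)$, $(1,1,2)$, $(0,1,2)$ and $(0,1,1,2)$.

\begin{Corollary}\label{cor:count}
Suppose that $m\ge2s+2$, $u\le s$, $N\ge2rs$ and $d^*\ge r^2$. Then the optimal $(n,k,r)$ LRCs have exactly $H_u\cdot2^{\max\{s-u-1,\,0\}}$ distinct weight hierarchies. All of them occur over every $\mathbb F_q$ with $q>2^n$.
\end{Corollary}

\begin{proof}
By Theorem~\ref{thm:class}, a defect sequence is specified by a profile of weight $u$ and by the set $T\subseteq\{u+1,\dots,s-1\}$ of its values strictly between $u$ and $s$. These values occupy the positions $m-|T|,\dots,m-1$. Since $m-|T|-1\ge2u$, every pair of a profile and a set $T$ occurs, and different pairs give different sequences.
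\end{proof}

\begin{Example}
Let $(n,k,r)=(179,97,5)$. Then $m=20$, $s=3$, $N=30$, $u=1$ and $d^*=64$. The bounds of \cite{Hao} leave $57$ of the $97$ weights undecided. By Theorem~\ref{thm:class}, the defect sequences are exactly those with
\[
 t_1\in\{0,1\},\qquad t_2=\dots=t_{18}=1,\qquad t_{19}\in\{1,2\},\qquad t_{20}=3 .
\]
So there are four hierarchies. They differ only in $d_4\in\{67,68\}$ and $d_{93}\in\{174,175\}$.
\end{Example}

\begin{Example}
Let $n=240$ and $r=5$. For $k=197$ we have $s=3$ and $g=u=0$. By Corollary~\ref{cor:unique}, every optimal code has $d_i=B_i$ for all $i$, although $r\nmid k$. For $k=196$ we have $s=4$, and (T) allows exactly $t_1=\dots=t_{38}=0$ and $t_{39}\in\{0,1,2\}$. So $(d_1,d_2,d_3)$ is one of $(6,8,9)$, $(6,7,9)$ and $(6,7,8)$. All three occur, and $d_i=B_i$ for $i\ge4$.
\end{Example}

\section{Conclusions}\label{sec:concl}

We showed that $n$, $k$ and $r$ determine all but at most $s^2$ of the GHWs of an optimal LRC, and that this number is best possible. For $n\ge4r(r+1)$, we characterized the values of each GHW over large fields, and the parameters that force a single weight hierarchy. Under the assumptions of Theorem~\ref{thm:class}, we classified all the hierarchies.

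Some cases remain open. We have not given a general classification for $N<2rs$, for overlapping repair groups with $m\le2s+1$, or for $u>0$ with $d^*<r^2$. In the last case, we have not solved the extremal problem of Theorem~\ref{thm:tight}(b) in closed form. It would also be of interest to know which hierarchies occur over fields of size polynomial in $n$.

\end{document}
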